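\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\UCB}{\mathrm{UCB}}
\newcommand{\LCB}{\mathrm{LCB}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\GameOpt}{\textsc{GameOpt}}

\title{Optimistic Games without Regret Bounds:\\
A Short Proof of the Sample Complexity of \GameOpt{}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian optimization (BO) over a combinatorial domain can rarely afford to
maximize its acquisition function. The \GameOpt{} algorithm of Bal, Sessa,
Mutn\'y and Krause only asks for a point whose upper confidence bound cannot be
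improved by changing one variable. Their main theorem states that it finds an
$\epsilon$-approximate equilibrium of the true objective once the number of
rounds $T$ is of order $\beta_T\gamma_T/\epsilon^2$, where $\beta_T$ is the
confidence parameter and $\gamma_T$ the information gain. Their proof imports
the cumulative-regret analysis of GP-UCB. We give a short, self-contained proof
that needs no regret bound and no confidence band over the domain. The returned
point is the query with the narrowest confidence interval, and one determinant
shows that this interval is narrow. The shorter argument also proves more: for
$n$ variables with $d$ values each, the confidence parameter can be lowered from
order $n\log(dT/\delta)$ to order $\log(ndT/\delta)$, and the sample-complexity
bound falls by the same factor.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Designing a protein, a molecule or a circuit means making many discrete choices
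whose joint value is revealed only by a costly experiment. Bayesian optimization
(BO) keeps the number of experiments small by fitting a probabilistic model to
past outcomes. A standard instance, GP-UCB \citep{srinivas}, always tests the
design with the largest upper confidence bound (UCB). With $n$ choices of $d$
options each, however, that design has to be found among $d^n$ candidates.

\citet{bal} avoid this search with \GameOpt{}. They view the variables as players
who share the UCB as their payoff, and they query a Nash equilibrium of this game.
Their main result \citep[Theorem~4.2]{bal} bounds the number of rounds needed to
reach an approximate equilibrium of the unknown objective. Its proof compares the
returned point with the average over all rounds, and then calls on two lemmas of
\citet{srinivas}: a confidence band over the whole domain, and a bound on the
accumulated confidence widths.

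These lemmas were built to compare \emph{every query} with a \emph{global}
optimum. The theorem only compares \emph{one query} with its \emph{neighbors}.
We show that proving just this is easier and gives a better bound.

\paragraph{Contributions}
\begin{itemize}
\item We prove the sample-complexity theorem of \GameOpt{} in \textbf{three short
steps} (Appendix~\ref{app:proof}), for the same algorithm and output rule. We use
the Gaussian posterior formula, the Gaussian tail bound, the determinant of a
block matrix and Bernoulli's inequality. No result from the bandit literature is
invoked.
\item The same proof allows a confidence parameter that is \textbf{logarithmic in
the number of players}, where the original one is linear
(Theorem~\ref{thm:main}).
\item We resolve a \textbf{notational conflict} in the original statement, where
$\beta_t$ stands both for the multiplier in the UCB and for its square. Our
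theorem covers both multipliers, and an example shows that the stated rate
requires the square root (Proposition~\ref{prop:literal}).
\end{itemize}

\section{Problem Statement and Background}
\label{sec:background}

\paragraph{Problem statement}
The objective $f$ is defined on a finite product
$\X=\X^{(1)}\times\dots\times\X^{(n)}$, and $d=\max_i|\X^{(i)}|\ge2$. In round
$t$, the learner picks $x_t\in\X$ and sees $y_t=f(x_t)+\xi_t$. The noise terms
$\xi_t$ are i.i.d.\ $\mathcal N(0,\sigma^2)$ with $\sigma>0$. The
\emph{neighborhood} $N(x)$ consists of the points that differ from $x$ in at most
one variable, including $x$ itself. Every neighborhood has size
\[
m=1+\sum_{i=1}^n\bigl(|\X^{(i)}|-1\bigr)\le\min\{nd,\;d^n\}.
\]

\paragraph{Gaussian Processes (GPs)}
We assume $f\sim\mathcal{GP}(\mu,k)$, and that $f$, the noise and the learner's
random seed are independent. We use the normalization $k(x,x)\le1$, which the
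original proof inherits from \citet{srinivas}. On a finite domain it can always be
arranged by rescaling.

Let $\mathcal H_t$ consist of the seed and $y_1,\dots,y_{t-1}$, so that
$\mathcal H_t$ determines $x_1,\dots,x_t$. Since each query is a function of the
past, the likelihood is that of a fixed design. Given $\mathcal H_t$, each value
$f(x)$ is therefore Gaussian \citep[Section~2.2]{gpml}, with a mean that we denote
by $\mu_t(x)$ and with variance
\begin{equation}\label{eq:variance}
\sigma_t^2(x)=k(x,x)-\boldsymbol k_{t-1}(x)^\top
(\boldsymbol K_{t-1}+\sigma^2I)^{-1}\boldsymbol k_{t-1}(x)\;\le\;1 .
\end{equation}
Here $\boldsymbol K_t=[k(x_j,x_l)]_{j,l\le t}$ and
$\boldsymbol k_t(x)=[k(x_j,x)]_{j\le t}$. Initial data, if there are any, are
absorbed into the prior. This only decreases the kernel matrices in the
semidefinite order.

\paragraph{Bayesian Optimization (BO)}
For a deterministic multiplier $b_t>0$, the upper and lower confidence bounds of
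round $t$ are
\[
\UCB_t(x)=\mu_t(x)+b_t\sigma_t(x),\qquad
\LCB_t(x)=\mu_t(x)-b_t\sigma_t(x).
\]
As in the proof of \citet{bal}, the index $t$ refers to the model that is used to
choose $x_t$.

\section{\GameOpt{} algorithm}
\label{sec:algorithm}

Each variable is controlled by one player, and all players receive the same
payoff.

\begin{definition}[Nash equilibrium]
A point $x\in\X$ is a Nash equilibrium of a common payoff $r:\X\to\mathbb R$ if
$r(x)=\max_{x'\in N(x)}r(x')$.
\end{definition}

The theorem of \citet{bal} concerns batch size one. In that case, round $t$ of
\GameOpt{} finds a Nash equilibrium $x_t$ of $\UCB_t$, observes $y_t$ and updates
the model. It will not matter which equilibrium is chosen or how it is computed.
After $T$ rounds the algorithm returns $x_{T^\star}$, where
\begin{equation}\label{eq:output}
T^\star\in\operatorname*{arg\,min}_{t\le T}w_t,\qquad
w_t=\max_{x\in N(x_t)}\UCB_t(x)-\LCB_t(x_t).
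\end{equation}
We call $w_t$ the \emph{score} of round $t$.

\subsection{Related work}
\label{sec:related}

The closest work is \citet{bal}, to whom the algorithm, the output rule and the
theorem are due. Theirs is the only earlier proof of the theorem that we know.
They already use the equilibrium property to bound $w_t$ by $2b_t\sigma_t(x_t)$,
but do so inside an average over rounds. In contrast, we keep the minimum in
\eqref{eq:output} throughout. Equilibria of general black-box games are studied by
\citet{han}, whose confidence parameter also depends on the size of the whole
(discretized) domain.

Several of our elementary ingredients occur inside the proofs of
\citet{srinivas}. These are the weights $6/(\pi^2t^2)$ in the union bound
(Lemma~5.1), the product formula for the determinant, which they obtain in
logarithmic form from entropies (Lemma~5.3), and a scalar inequality equivalent to
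Bernoulli's (Lemma~5.4). Their Lemma~5.5 observes that a confidence interval at
$x_t$ needs no union over the domain; see also \citet{wang}. We apply this
observation to the neighbors of $x_t$, after which no other point needs to be
considered.

Working with the smallest posterior variance is also a known idea.
\citet{iwazaki} does so for noise-free GP-UCB, by means of an auxiliary noisy
model and the elliptical potential count lemma of \citet{flynn}. In greedy kernel
interpolation, a minimum is controlled through a product of power-function values
\citep{wenzel}, whose square is a kernel determinant; see, e.g.,
\citet{avesani}. The same determinant recursion is classical for linear bandits
\citep{dani}. Our third step is this idea applied directly to the noisy model,
with no auxiliary model or counting lemma. We claim no novelty for the individual
inequalities. What is new is that they suffice for \GameOpt{} without the regret
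analysis, and the smaller confidence parameter that results.

\section{Sample-Complexity Guarantees}
\label{sec:guarantees}

The guarantee is expressed through the maximum information gain of
\citet{srinivas},\footnote{The corresponding display of \citet{bal} has
$\sigma^{-1}$ for $\sigma^{-2}$ and omits the maximum. We follow the definition
that they cite. Our proof only uses the determinant at the points actually
queried, so it is equally valid without the maximum.}
\[
\gamma_T=\max_{x_1,\dots,x_T\in\X}\;
\tfrac12\log\det\bigl(I+\sigma^{-2}\boldsymbol K_T\bigr).
\]

\begin{definition}[$\epsilon$-approximate Nash equilibrium]
Let $\Delta(x)=\max_{x'\in N(x)}f(x')-f(x)$ be the most that one player can gain
by deviating from $x$. We call $x$ an $\epsilon$-approximate Nash equilibrium of
$f$ if $\Delta(x)\le\epsilon$.
\end{definition}

\begin{theorem}[Sample complexity of \GameOpt{}]\label{thm:main}
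In the setting of Section~\ref{sec:background}, fix $\delta\in(0,1)$ and run
\GameOpt{} with nondecreasing multipliers $b_t$ such that
\[
b_t^2\;\ge\;\alpha_t:=2\log\Bigl(m\,\frac{t^2\pi^2}{6\delta}\Bigr).
\]
With probability at least $1-\delta$, the following holds for all $T\ge1$ and
$\epsilon>0$. The output $x_{T^\star}$ is an $\epsilon$-approximate Nash
equilibrium of $f$ whenever
\begin{equation}\label{eq:complexity}
T\;\ge\;\frac{8}{\log(1+\sigma^{-2})}\cdot\frac{b_T^2\,\gamma_T}{\epsilon^2}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:proof}.

\paragraph{Recovering the original theorem}
The confidence parameter of \citet{bal} is
\[
\beta_t=2n\log\Bigl(d\,\frac{t^2\pi^2}{6\delta}\Bigr).
\]
Since $m\le d^n$ and $t^2\pi^2/(6\delta)\ge1$, we have $\beta_t\ge\alpha_t$.
Taking $b_t=\sqrt{\beta_t}$ in Theorem~\ref{thm:main} gives their condition
$T\ge\Omega(\beta_T\gamma_T/\epsilon^2)$. The constant is the one that their proof
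takes over from \citet{srinivas}. Taking $b_t=\sqrt{\alpha_t}$ replaces $\beta_T$
by $\alpha_T$.

\paragraph{The square root}
\citet{bal} write the UCB as $\mu_t+\beta_t\sigma_t$, whereas the lemmas they cite
and the rate they deduce refer to $\mu_t+\sqrt{\beta_t}\,\sigma_t$. Because
$\beta_t\ge1$, Theorem~\ref{thm:main} also applies to the literal choice
$b_t=\beta_t$, with $\beta_T^2$ in \eqref{eq:complexity}. For that choice the
stated rate is false, unless the hidden constant is allowed to grow with the size
of the problem.

\begin{proposition}\label{prop:literal}
Let $\sigma=\epsilon=1$, $\delta=1/20$ and $b_t=\beta_t$. For every $C>0$ there
are an instance and a horizon $T\ge C\beta_T\gamma_T/\epsilon^2$ such that, with
probability greater than $\delta$, none of the first $T$ queries of \GameOpt{} is
an $\epsilon$-approximate Nash equilibrium of $f$.
\end{proposition}

The example is given in Appendix~\ref{app:literal}. It only serves to fix the
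reading of the original statement, and is not used to prove
Theorem~\ref{thm:main}.

\paragraph{What has been removed}
Table~\ref{tab:comparison} compares the two proofs once the lemmas cited by
\citet{bal} are written out. The original route goes from a minimum to a sum of
widths, then to a sum of variances, then to a sum of logarithms, and finally
through mutual information to a determinant. Ours goes from the minimum straight
to the determinant.

\begin{table}[ht]
\centering
\caption{Steps of the original proof and their counterparts here. Lemma numbers
refer to \citet{srinivas}.}
\label{tab:comparison}
\smallskip
\small
\begin{tabular}{ll}
\toprule
\textbf{Original proof, written out} & \textbf{This proof}\\
\midrule
Equilibrium property of $x_t$ & Same\\
Two-sided band at every point of $\X$ (Lemma 5.1) & $m\le nd$ one-sided tails\\
Minimum bounded by the average over rounds & Not needed\\
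Cauchy--Schwarz over rounds & Not needed\\
Bound on the sum of variances (Lemma 5.4) & Bernoulli's inequality for one number\\
Gaussian entropies and their chain rule (Lemma 5.3) & A Schur complement\\
\bottomrule
\end{tabular}
\end{table}

\section{Application to Protein Design}
\label{sec:protein}

For a protein with $n$ mutable sites we have $d=20$, and $N(x)$ consists of the
sequence $x$ and its $19n$ single mutants. The largest problem of \citet{bal} has
$n=55$, so $m=1046$ while $|\X|=20^{55}$. At $T=50$ and $\delta=0.05$ this gives
$\beta_T\approx1574$ and $\alpha_T\approx36.5$. The multiplier covered by the
theory thus drops from about $40$ to about $6$, and the right-hand side of
\eqref{eq:complexity} drops by a factor of about $43$.

\subsection{Further discussion and limitations}

\paragraph{Choice of multiplier.}
The improved bound requires running the algorithm with the smaller multiplier.
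The figures above compare guarantees and are not experimental results. The
experiments of \citet{bal} use the constant $\beta=2$, which neither theorem
covers.

\paragraph{Kernel normalization.}
Bernoulli's inequality and the assumption $k(x,x)\le1$ only serve to put the bound
in its customary form. If we omit the last inequality of \eqref{eq:det} below,
the proof gives
\[
\Delta(x_{T^\star})\le2b_T\,\sigma\sqrt{e^{2\gamma_T/T}-1}
\]
for an arbitrary kernel, with the same probability.

\section{Conclusions}

The guarantee for \GameOpt{} concerns one query and its neighbors, and it can be
proved in those terms. Doing so removes the cumulative-regret analysis from the
proof. It also removes the confidence band over the whole domain, which was the
reason for the factor $n$ in the confidence parameter.

\begin{thebibliography}{10}

\bibitem[Avesani et~al.(2026)]{avesani}
S.~Avesani, A.~Iske, M.~Multerer, and T.~Wenzel.
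Greedy multiscale kernel algorithms. arXiv:2610.21615, 2026.

\bibitem[Bal et~al.(2025)]{bal}
M.~I. Bal, P.~G. Sessa, M.~Mutn\'y, and A.~Krause.
Optimistic games for combinatorial Bayesian optimization with application to
protein design. In \emph{ICLR}, 2025. arXiv:2409.18582.

\bibitem[Dani et~al.(2008)]{dani}
V.~Dani, T.~P. Hayes, and S.~M. Kakade.
Stochastic linear optimization under bandit feedback. In \emph{COLT}, 2008.

\bibitem[Flynn and Reeb(2024)]{flynn}
H.~Flynn and D.~Reeb.
Tighter confidence bounds for sequential kernel regression.
arXiv:2403.12732, 2024.

\bibitem[Han et~al.(2024)]{han}
M.~Han, F.~Zhang, and Y.~Chen.
No-regret learning of Nash equilibrium for black-box games via Gaussian
processes. In \emph{UAI}, 2024. arXiv:2405.08318.

\bibitem[Iwazaki(2025)]{iwazaki}
S.~Iwazaki.
Gaussian process upper confidence bound achieves nearly optimal regret in
noise-free Gaussian process bandits. In \emph{NeurIPS}, 2025. arXiv:2502.19006.

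\bibitem[Rasmussen and Williams(2006)]{gpml}
C.~E. Rasmussen and C.~K.~I. Williams.
\emph{Gaussian Processes for Machine Learning}. MIT Press, 2006.

\bibitem[Srinivas et~al.(2010)]{srinivas}
N.~Srinivas, A.~Krause, S.~M. Kakade, and M.~Seeger.
Gaussian process optimization in the bandit setting: No regret and experimental
design. In \emph{ICML}, 2010. Long version: arXiv:0912.3995.

\bibitem[Wang et~al.(2026)]{wang}
H.~Wang, J.~Wang, and Q.~Wei.
Regret-based $(\epsilon,\delta)$-optimal stopping criteria for Bayesian
optimization. arXiv:2605.22561, 2026.

\bibitem[Wenzel et~al.(2021)]{wenzel}
T.~Wenzel, G.~Santin, and B.~Haasdonk.
Analysis of target data-dependent greedy kernel algorithms: Convergence rates for
$f$-, $f\cdot P$- and $f/P$-greedy. arXiv:2105.07411, 2021.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:proof}

Write $s_t=\sigma_t(x_t)$ and $s=\min_{t\le T}s_t\in[0,1]$.

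\paragraph{Step 1: The score is the width at the query.}
Since $x_t$ maximizes $\UCB_t$ over $N(x_t)$,
\[
w_t=\UCB_t(x_t)-\LCB_t(x_t)=2b_ts_t .
\]

\paragraph{Step 2: The score bounds the gain from deviating.}
By \eqref{eq:output}, $\Delta(x_t)>w_t$ requires that $f(x_t)<\LCB_t(x_t)$, or
that $f(x)>\UCB_t(x)$ at one of the $m-1$ other points of $N(x_t)$. Given
$\mathcal H_t$, these $m$ points are fixed. Each of the $m$ events then asks a
Gaussian to lie more than $b_t$ standard deviations to one side of its mean, which
has probability at most $e^{-b_t^2/2}$. Hence
\[
\Pr\bigl[\exists\,t:\Delta(x_t)>w_t\bigr]
\le\sum_{t\ge1}m\,e^{-b_t^2/2}
\le\sum_{t\ge1}\frac{6\delta}{\pi^2t^2}=\delta .
\]
Outside this event, for every $T$,
\begin{equation}\label{eq:gap}
\Delta(x_{T^\star})\le w_{T^\star}=\min_{t\le T}2b_ts_t\le2b_Ts .
\end{equation}

\paragraph{Step 3: The smallest width is small.}
By \eqref{eq:variance}, the Schur complement of the leading block
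$\boldsymbol K_{t-1}+\sigma^2I$ in $\boldsymbol K_t+\sigma^2I$ is
$\sigma^2+s_t^2$. Round $t$ therefore multiplies
$\det(I+\sigma^{-2}\boldsymbol K_{t-1})$ by $1+\sigma^{-2}s_t^2$, and
\begin{equation}\label{eq:det}
e^{2\gamma_T}\ge\det\bigl(I+\sigma^{-2}\boldsymbol K_T\bigr)
=\prod_{t=1}^T\bigl(1+\sigma^{-2}s_t^2\bigr)
\ge\bigl(1+\sigma^{-2}s^2\bigr)^T
\ge\bigl(1+\sigma^{-2}\bigr)^{s^2T}.
\end{equation}
The last step is Bernoulli's inequality: $1+ra\ge(1+a)^r$ for $a\ge0$ and
$r\in[0,1]$. Taking logarithms in \eqref{eq:det} and using \eqref{eq:gap},
\[
\Delta(x_{T^\star})^2\le4b_T^2s^2
\le\frac{8\,b_T^2\,\gamma_T}{T\log(1+\sigma^{-2})},
\]
which is at most $\epsilon^2$ under \eqref{eq:complexity}. \qed

\section{Proof of Proposition~\ref{prop:literal}}
\label{app:literal}

Let $\X=\{0,1\}^n$ and $f(x)=\theta x^1$, where $x^1$ is the first variable and
$\theta\sim\mathcal N(0,1)$. This is a GP with $k(x,x)\le1$. Take $T=n^2$. We have
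$\boldsymbol K_T=vv^\top$ with $v=(x_t^1)_{t\le T}$, so
$\gamma_T=\frac12\log(1+T)$. Thus $\beta_T\gamma_T=O(n\log^2n)$, and
$T\ge C\beta_T\gamma_T$ for large $n$. Note also that $\beta_t>4n$ for all $t$.

Put $W_j=\xi_1+\dots+\xi_j$, with $W_0=0$, and let $E$ be the event that
$-2\le\theta<-1$ and $\max_{j\le T}|W_j|<2n$. Kolmogorov's maximal inequality
gives $\Pr[\max_{j\le T}|W_j|\ge2n]\le T/(2n)^2=1/4$. By independence,
$\Pr[E]\ge0.13\cdot\frac34>\delta$.

We show by induction that, on $E$, every query up to round $T$ has $x^1=1$.
Suppose this holds before round $t\le T$. The posterior of $\theta$ then has mean
$((t-1)\theta+W_{t-1})/t$ and variance $1/t$. So $\UCB_t(x)=0$ if $x^1=0$. If
$x^1=1$, then $1\le\sqrt t\le n$ gives
\[
\UCB_t(x)\ge-2-\frac{2n}{t}+\frac{\beta_t}{\sqrt t}
\ge\frac{\beta_t-4n}{\sqrt t}>0 .
\]
Every equilibrium of $\UCB_t$ therefore has $x^1=1$, which completes the
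induction. At each of these queries, the first player gains $-\theta>1=\epsilon$
by switching to $0$. \qed

\end{document}
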